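\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\oT}{\overline T}
\newcommand{\uT}{\underline T}
\newcommand{\hx}{\widehat\xi}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Clipping the Hill estimator: admissibility and the price of adaptive trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trimmed Hill estimator of the tail index is essentially optimal when the number $k_0$ of corrupted extremes is known. We determine the optimal estimators when $k_0$ is unknown, exactly and for every sample size. They are obtained by clipping a multiple of the Hill estimator successively to intervals whose endpoints are multiples of the trimmed Hill estimators. In the Pareto model, every non-degenerate estimator is dominated by a single such \emph{corridor estimator}, in both worst-case overestimation and worst-case underestimation, simultaneously for all $k_0$ and all bowl-shaped losses. Conversely, no corridor estimator can be improved, so this finite-dimensional family is a minimal essentially complete class. The domination carries over asymptotically to the Hall class. If between $m_0$ and $k$ log-spacings are clean, we show that ignorance of $k_0$ adds $\sqrt{2\log\log(k/m_0)}+o(1)$ standard errors to the best possible error bound. Finally, trimming by exponentially weighted sequential testing is shown to be inadmissible and to lose the $\sqrt k$ rate once $k_0\gg k^{1/4}$. A corridor estimator with the same significance level is unaffected, to first order, by any $o(k)$ outliers.
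\end{abstract}

\section{Introduction}

Inference on a heavy tail rests on the largest observations, and these are often the least reliable part of a data set. Let $X_1,\dots,X_n$ be i.i.d., with $\P(X_1>x)$ regularly varying of index $-1/\xi$, and let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics. To estimate the tail index $\xi>0$ when the top $k_0$ of them may have been altered, Bhattacharya, Kallitsis and Stoev \cite{BKS17} proposed the \emph{trimmed Hill estimator}
\begin{equation}\label{e:trim}
\hx_{k_0,k}=\frac1{k-k_0}\sum_{i=1}^k\log\frac{X_{(n-i+1,n)}\wedge X_{(n-k_0,n)}}{X_{(n-k,n)}},\qquad 0\le k_0<k<n.
\end{equation}
The case $k_0=0$ is the estimator of Hill \cite{Hill}. For Pareto data and $k=n-1$, they proved that \eqref{e:trim} has nearly the least variance among unbiased estimators that ignore the top $k_0$ observations.

In practice $k_0$ is unknown. In \cite{BKS17} and its sequel \cite{BKS18} it is selected by a sequence of outlier tests. The level of these tests is known, but the optimality theory in both papers concerns a given amount of trimming. This leaves a basic question. \emph{When $k_0$ is unknown, is trimming still the right thing to do, and if so, how should the data determine the amount?} One could instead average several trimmed Hill estimators, downweight the extremes smoothly, or use an $M$-estimator. Sufficiency is of no help, since the trimmed Hill estimators jointly determine all the log-spacings.

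We give an exact answer. Section \ref{sec:corridor} introduces the \emph{corridor estimators}. Each of them is a rescaled trimmed Hill estimator with a data-driven trimming parameter. In Section \ref{sec:pareto} we show that every non-degenerate estimator can be replaced by a corridor estimator which is at least as good at all contamination levels and for all losses (Theorem \ref{t:complete}). We also show that no corridor estimator can be improved in turn (Theorem \ref{t:minimal}). Section \ref{sec:hall} extends the domination to the Hall class, and Section \ref{sec:price} finds the price of not knowing $k_0$ up to an additive $o(1)$ (Theorem \ref{t:price}). In Section \ref{sec:choice} we calibrate a corridor and compare it with the procedures of \cite{BKS17,BKS18}.

Several ideas used here have a long history. The closest decision problem is that of Foster and George \cite{FG}, who estimate a normal mean from observations that are arbitrary after an unknown index. They rank estimators by the maximal quadratic risk at each index, and obtain an essentially complete class by an equivariance argument. In our problem equivariance is only a first step, and it leaves an infinite-dimensional family. We go further by treating overestimation and underestimation separately and passing from estimators to tests, as Huber \cite{Huber} did in his finite-sample theory for a fixed contamination neighborhood. The key observation is that, when $k_0$ is unknown, the resulting test is \emph{sequential}: it reads the order statistics from the bottom up, and stops when the remaining ones can no longer change its decision.

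Lemma \ref{l:main} compares such tests. Its first part is a relative of the theorem of Weiss \cite{Weiss} for two simple hypotheses and of the complete class results in \cite{BCS}. It uses the error spending construction of \cite{LD}, and a most powerful property of that construction for a single boundary is stated in \cite{TF}. We need two boundaries, all alternatives and all horizons at once, together with a uniqueness statement, and we give a direct proof.

In form, corridor estimators resemble Lepski's method \cite{Lepski}, the intersection of confidence intervals rule \cite{GN}, and limited translation rules \cite{EM}. Those are known as rate-optimal or approximately optimal devices, whereas here the construction is exactly optimal. Iterated logarithm penalties are known in sequential inference \cite{Farrell,DH} and, up to constant factors, in adaptation to the second order parameter of a tail \cite{CK,BT}.

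\section{The Corridor Estimator}\label{sec:corridor}

\subsection{Contamination and risk}

Except in Section \ref{sec:hall}, the uncontaminated data follow the Pareto model $\P(X_1>x)=(x/\sigma)^{-1/\xi}$, $x\ge\sigma$, with $\sigma,\xi>0$ unknown. Fix $1\le k<n$. An \emph{estimator} $T$ is a positive Borel function of the top $k+1$ order statistics. For $k=n-1$ this is the whole sample. Equivalently, $T$ is a function of $W=\log X_{(n-k,n)}$ and of the log-spacings
\[
Z_i=(k-i+1)\log\frac{X_{(n-k+i,n)}}{X_{(n-k+i-1,n)}},\qquad i=1,\dots,k,
\]
which we number from the bottom up. By R\'enyi's representation, the $Z_i$ are i.i.d.\ exponential with mean $\xi$ and are independent of $W$. Moreover $W=\log\sigma+\xi E_*$, where $E_*$ is an order statistic of $n$ standard exponentials. Summation by parts gives
\[
S_m:=Z_1+\dots+Z_m=m\,\hx_{k-m,k}.
\]
We call $T$ \emph{equivariant} if it depends only on $Z=(Z_1,\dots,Z_k)$ and $T(cZ)=cT(Z)$ for all $c>0$.

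Contamination of size $k_0$ replaces the top $k_0$ order statistics by arbitrary distinct values above $X_{(n-k_0,n)}$, which may depend on the data. It thus preserves $W$ and the first $m=k-k_0$ spacings, and makes the others arbitrary positive numbers. The extreme values to which it can drive $T$ are the \emph{envelopes}
\[
\oT_m=\sup_{z\in(0,\infty)^{k-m}}T(W,Z_1,\dots,Z_m,z),\qquad
\uT_m=\inf_{z\in(0,\infty)^{k-m}}T(W,Z_1,\dots,Z_m,z).
\]
They are universally measurable, and we take all $\sigma$-fields to be completed. The strict upper breakdown property of \cite{BKS17} is the special case $\oT_m=\uT_m$.

Let $K\subset\{0,\dots,k-1\}$ be the nonempty set of values of $k_0$ that are considered possible. Put $M=\{k-k_0:k_0\in K\}$ and $r=\max M$, and write $m^+$ for the successor of $m$ in $M$.

\begin{definition}\label{d:risk}
A \emph{loss} is a family $L=(L_m)_{m\in M}$ of lower semicontinuous functions $L_m:[0,\infty]\to[0,\infty]$ that are nonincreasing on $[0,1]$, nondecreasing on $[1,\infty]$, and vanish at $1$. The \emph{risk} of $T$ is
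\begin{equation}\label{e:risk}
R(T,L)=\sup_{\sigma,\xi}\ \E_{\sigma,\xi}\sum_{m\in M}\Big\{L_m\Big(\frac{\oT_m}{\xi}\vee1\Big)+L_m\Big(\frac{\uT_m}{\xi}\wedge1\Big)\Big\}.
\end{equation}
We write $T'\preceq T$ if $R(T',L)\le R(T,L)$ for every loss $L$. The estimator $T$ is \emph{admissible} if $T'\preceq T$ implies $T\preceq T'$.
\end{definition}

The term $m=k$ in \eqref{e:risk} is the usual expected loss on clean data, such as the relative mean squared error. Indicator losses give, for each $k_0$ separately, the worst-case probabilities of overshooting and of undershooting $\xi$ by a given factor.

To exclude degenerate cases, call $T$ \emph{proper} if, for some $\lambda>1$,
\[
\sup_{\sigma,\xi}\P(\oT_r>\lambda\xi)<1\qquad\text{and}\qquad\sup_{\sigma,\xi}\P(\uT_r<\xi/\lambda)<1.
\]
If $0\in K$, every equivariant estimator is proper.

\subsection{Successive clipping}

\begin{definition}\label{d:corridor}
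A \emph{corridor} is a family of \emph{walls} $0\le a_m\le b_m\le\infty$, $m\in M$, with $a_r=b_r$. Let $\Pi_m(x)=\med(S_m/b_m,\,x,\,S_m/a_m)$ be the projection of $[0,\infty]$ onto
\[
J_m=\Big[\frac{S_m}{b_m},\frac{S_m}{a_m}\Big]=\Big[\frac m{b_m}\,\hx_{k-m,k},\ \frac m{a_m}\,\hx_{k-m,k}\Big],
\]
where $s/0=\infty$ and $s/\infty=0$. Let $\Pi_{<m}$ be the composition of the $\Pi_i$ with $i\in M$ and $i<m$, the smallest index being applied last. Set
\begin{equation}\label{e:corridor}
T_{a,b}=\Pi_{<r}(S_r/b_r).
\end{equation}
A \emph{corridor estimator} is a statistic of this form other than the constants $0$ and $\infty$.
\end{definition}

There is an equivalent description. Intersect the intervals $J_m$ in turn, starting from the most heavily trimmed one. If some $J_m$ misses the intersection of its predecessors, stop and return the endpoint of that intersection nearest to $J_m$. If this never happens, return $S_r/b_r$. In either case the output is a multiple of a trimmed Hill estimator, and the trimming is selected by the data.

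Call a corridor \emph{reduced} if there is an $\ell\in M$ such that $0<a_\ell=b_\ell<\infty$ and $a_m<b_m\le b_{m^+}$ for all $m<\ell$. The walls after $\ell$ then play no role.

\begin{proposition}\label{p:env}
For every corridor, $T=T_{a,b}$ satisfies
\begin{equation}\label{e:env}
\uT_m\ge\Pi_{<m}(S_m/b_m),\qquad \oT_m\le\Pi_{<m}(S_m/a_m),\qquad m\in M,
\end{equation}
with equalities if the corridor is reduced. Every corridor estimator is given by a reduced corridor. It is positive, finite, continuous and equivariant.
\end{proposition}

\noindent For the proof, see Section \ref{sec:proofs2}.

\section{Admissibility and Asymptotic Properties}\label{sec:opt}

The results of this section are proved in Section \ref{sec:proofs3}.

\subsection{The minimal complete class in the Pareto model}\label{sec:pareto}

The next two theorems are our main results. They hold for all $n$, $k$ and $K$.

\begin{theorem}[completeness]\label{t:complete}
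For every proper estimator $T$ there is a corridor estimator $T^*$ such that $T^*\preceq T$.
\end{theorem}

\begin{theorem}[minimality]\label{t:minimal}
Every corridor estimator $T^*$ is admissible. Moreover, if $T$ is equivariant and $T\preceq T^*$, then $T=T^*$ almost surely.
\end{theorem}

Thus the corridor estimators form an essentially complete class from which no member can be removed. An equivariant proper estimator which is not almost surely a corridor estimator is inadmissible.

\begin{remark}
For equivariant $T$, Theorem \ref{t:complete} says that
\[
\P(\oT^*_m>\lambda\xi)\le\P(\oT_m>\lambda\xi),\qquad \P(\uT^*_m<\xi/\lambda)\le\P(\uT_m<\xi/\lambda)
\]
for all $\lambda\ge1$ and all $m\in M$. As with Rao--Blackwellization, the improvement is explicit and does not depend on the loss. Set $\xi=1$, and choose the walls one stage at a time so that the walk $(S_m)$ has made its first exit from the corridor by time $m$ upwards with probability $\P(\uT_m>1)$, and downwards with probability $\P(\oT_m<1)$.
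\end{remark}

The two smallest cases follow at once from Definition \ref{d:corridor}.

\begin{corollary}\label{c:two}
Up to equality of risks, the proper admissible estimators are as follows.
\begin{enumerate}
\item[(i)] For $K=\{k_0\}$, they are the multiples $c\,\hx_{k_0,k}$ with $0<c<\infty$.
\item[(ii)] For $K=\{0,k_0\}$, they are the medians
\[
\med\big(c_1\hx_{k_0,k},\ c\,\hx_{0,k},\ c_2\hx_{k_0,k}\big),
\]
where $0<c<\infty$, $c_1\in[0,\infty)$, $c_2\in(0,\infty]$ and $c_1\le c_2$.
\end{enumerate}
\end{corollary}

Part (i) recovers the optimality of the trimmed Hill estimator, up to a constant multiple, without requiring linearity, unbiasedness or a breakdown point. Part (ii) shows what to do when the Hill estimator and its trimmed version disagree. The former should be pulled back to the edge of a tolerance interval around the latter, and not replaced by it.

\subsection{Beyond the Pareto model}\label{sec:hall}

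Let $\mathcal H=\mathcal H(B,\rho)$ be the Hall class of continuous distributions $F$ whose tail quantile function $Q(t)=F^{-1}(1-1/t)$ satisfies
\begin{equation}\label{e:hall}
\Big|\log\frac{Q(t)}{\sigma t^{\xi}}\Big|\le \xi Bt^{-\rho},\qquad t>1,
\end{equation}
for some $\sigma,\xi>0$. Here $B,\rho>0$ are fixed.

\begin{proposition}\label{p:hall}
Suppose that $\max K\le\beta k$ with $\beta<1$, and that $\varepsilon:=4B(2k/n)^\rho/(1-\beta)<1$. Let $T$ and $T^*$ be as in Theorem \ref{t:complete}. Then, for all $m\in M$ and $\lambda\ge1$,
\begin{align*}
\sup_{F\in\mathcal H}\P_F\big(\oT^*_m>(1+\varepsilon)\lambda\xi\big)&\le\sup_{F\in\mathcal H}\P_F\big(\oT_m>\lambda\xi\big)+2e^{-(1-\beta)k/6},\\
\sup_{F\in\mathcal H}\P_F\big(\uT^*_m<(1-\varepsilon)\xi/\lambda\big)&\le\sup_{F\in\mathcal H}\P_F\big(\uT_m<\xi/\lambda\big)+2e^{-(1-\beta)k/6}.
\end{align*}
\end{proposition}

If $k\to\infty$ and $k=o(n^{2\rho/(2\rho+1)})$, then $\varepsilon=o(k^{-1/2})$ is negligible on the scale of the estimation error. In this regime the corridor estimators are asymptotically complete among all estimators based on the top $k+1$ order statistics.

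\subsection{The price of adaptivity}\label{sec:price}

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. We ask for the smallest $\psi$ for which some estimator satisfies
\begin{equation}\label{e:psi}
\sup_{\sigma,\xi}\P\big(\oT_m>\xi e^{\psi/\sqrt m}\big)\le\alpha,\qquad
\sup_{\sigma,\xi}\P\big(\uT_m<\xi e^{-\psi/\sqrt m}\big)\le\alpha,\qquad m\in M.
\end{equation}
Thus $\psi$ measures the error in units of the standard error of an oracle who knows $k_0$. If $k_0$ is known and $m\to\infty$, the answer is $z_\alpha+o(1)$, by Corollary \ref{c:two}(i) and the central limit theorem.

\begin{theorem}\label{t:price}
Let $M=\{m_0,\dots,k\}$, where $m_0\ge\log k$ and $k/m_0\to\infty$. The infimum $\psi_k$ of the values $\psi>0$ for which \eqref{e:psi} can be achieved satisfies
\[
\psi_k=z_\alpha+\sqrt{2\log\log(k/m_0)}+o(1).
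\]
\end{theorem}

The price is therefore additive, and it is the same at every confidence level.

\section{Choice of the Corridor and Comparison with Sequential Testing}\label{sec:choice}

In this section $K=\{0,\dots,k-1\}$ and $k\ge3$. The proofs are in Section \ref{sec:proofs4}.

\subsection{Calibrated corridors}

Since all corridor estimators are admissible, a further principle is needed to choose among them. We adopt the one in \cite{BKS17}: on clean data, the Hill estimator should be returned with probability at least $1-q$. For $\nu\in[0,1/2)$ and $c>0$, put $w_j=c\sqrt k\,(j/k)^\nu$ and
\begin{equation}\label{e:band}
a_m=(m-w_{k-m})_+,\quad b_m=m+w_{k-m}\quad(m<k),\qquad a_k=b_k=k.
\end{equation}

\begin{proposition}\label{p:band}
For each $q\in(0,1)$ and $\nu\in[0,1/2)$ there is a $c$, not depending on $k$, for which the corridor estimator $T$ given by \eqref{e:band} has the following properties. Below, $m=k-k_0$ and $k_0\ge1$.
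\begin{enumerate}
\item[(i)] With probability at least $1-q$, we have $T=\hx_{0,k}$ and, for all $k_0$,
\[
\frac m{m+w_{k_0}}\,\hx_{k_0,k}\le\uT_m\le\oT_m\le\frac m{(m-w_{k_0})_+}\,\hx_{k_0,k}.
\]
\item[(ii)] For every sample and every $k_0$ with $w_{k_0}<m$,
\[
\oT_m-\uT_m\le\frac{2m\,w_{k_0}}{m^2-w_{k_0}^2}\,\hx_{k_0,k}.
\]
\end{enumerate}
\end{proposition}

By (ii), any $k_0\le\beta k$ outliers move $T$ by $O_P(k^{-1/2})$, for each fixed $\beta<1$. If $\nu>0$, any $o(k)$ outliers move it by $o_P(k^{-1/2})$.

\subsection{Weighted sequential testing}

The procedures of \cite{BKS17,BKS18} use levels $q_0,\dots,q_{k-2}\in(0,1)$ with $\prod_j(1-q_j)=1-q$. Test $j$ accepts if
\begin{equation}\label{e:accept}
q_j/2<\big(S_{k-j-1}/S_{k-j}\big)^{k-j-1}<1-q_j/2.
\end{equation}
The estimator is $T^{\rm seq}=\hx_{\widehat k_0,k}$. Here $\widehat k_0=0$ if all the tests accept, and otherwise $\widehat k_0=j+1$, where $j$ is the largest index of a rejecting test. (The convention $\widehat k_0=j$ changes nothing below.) The \emph{exponential weights} of \cite{BKS17} make $-\log(1-q_j)$ proportional to $\kappa^{-j}$, for a constant $\kappa>1$.

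\begin{proposition}\label{p:seq}
For every choice of levels, $T^{\rm seq}$ is inadmissible. Moreover, for each $k_0\ge1$, with probability at least $1-q$,
\begin{equation}\label{e:mask}
\oT^{\,\rm seq}_{k-k_0}\ge\Big(1-\frac{k_0}k\Big)e^{\Delta/k}\,\hx_{k_0,k},\qquad \Delta=\sum_{j<k_0}\log\frac2{q_j}.
\end{equation}
With $\bar q=-\log(1-q)$, we always have $\Delta\ge k_0\log(2k_0/\bar q)$. For exponential weights,
\[
\Delta\ge\tfrac12k_0(k_0-1)\log\kappa+k_0\log(2/\bar q).
\]
\end{proposition}

Suppose $k_0\le k/2$. With exponential weights, the $\sqrt k$ rate is lost once $k_0\gg k^{1/4}$, and the estimate can be driven to infinity once $k_0\gg\sqrt k$. No choice of levels retains the $\sqrt k$ rate for $k_0\gg\sqrt k/\log k$. The cause is masking: each test examines one spacing, so many moderately inflated spacings pass unnoticed.

\begin{remark}
Take $k=500$, $k_0=30$, and the values $q=0.05$, $\kappa=1.2$ used in \cite{BKS17}. Then $\Delta>242$, and the factor multiplying $\hx_{k_0,k}$ in \eqref{e:mask} exceeds $1.5$. For the corridor \eqref{e:band} with $\nu=0$ and the same $q$, one may take $w_j=30.5$ (see Section \ref{sec:proofs4}). The upper factor in Proposition \ref{p:band}(i) is then below $1.07$.
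\end{remark}

\section{Discussion}

When the number of corrupted extremes is unknown, data-driven trimming loses nothing, provided that it is done by clipping. The search for an optimal estimator under any risk of the form \eqref{e:risk} reduces to the choice of at most $2|K|-1$ numbers, and no further reduction is possible without restricting the loss.

Our results have two limits. First, \eqref{e:risk} adds the worst losses from overestimation and from underestimation. One could use their maximum instead. Since the sum lies between the maximum and twice the maximum, Theorem \ref{t:complete} holds for that criterion within a factor of $2$. We do not claim exact completeness for it. Second, $k$ is fixed in advance and contamination preserves the ranks of the clean observations, as in the theory of \cite{BKS17}. A data-driven $k$, or outliers inserted at lower ranks, would destroy the one-directional structure on which our proofs rely.

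\section{Appendix}

\subsection{Auxiliary Lemmas}

Write $\P_\lambda$ for the law under which $Z_1,\dots,Z_k$ are i.i.d.\ exponential with mean $\lambda$. Let $\mathcal F_m$ be generated by $Z_1,\dots,Z_m$ and, possibly, by an auxiliary random element which is independent of $Z$ and whose law does not depend on $\lambda$. All the $\P_\lambda$ have the same null sets.

A \emph{rule} $(\tau,d)$ consists of a stopping time $\tau$ with values in $M$ and an $\mathcal F_\tau$-measurable sign $d\in\{+,-\}$. Put
\[
G^\pm_\lambda(m)=\P_\lambda(\tau\le m,\ d=\pm),\qquad p^\pm_m=\P_1(\tau=m,\ d=\pm).
\]
The \emph{exit rule} of a corridor is $\tau^*=\min\{m\in M:S_m\notin(a_m,b_m)\}$, with $d^*=+$ if and only if $S_{\tau^*}\ge b_{\tau^*}$. Quantities that refer to an exit rule carry a star.

\begin{lemma}\label{l:exit}
For every corridor and every $m\in M$, almost surely,
\[
\{\tau^*\le m,\ d^*=+\}=\{\Pi_{<m}(S_m/b_m)>1\},\qquad
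\{\tau^*\le m,\ d^*=-\}=\{\Pi_{<m}(S_m/a_m)<1\}.
\]
Neither of the two random variables on the right has an atom in $(0,\infty)$.
\end{lemma}

\begin{proof}
Almost surely no $S_i$ equals a wall. If $a_i<S_i<b_i$, then $1$ is interior to $J_i$, so $\Pi_i(x)-1$ has the sign of $x-1$. If $S_i>b_i$, then $\Pi_i>1$ everywhere. If $S_i<a_i$, then $\Pi_i<1$ everywhere. Hence $\Pi_{<m}(x)-1$ has the sign $d^*$ when $\tau^*<m$, and the sign of $x-1$ otherwise. This gives the identities. For the last claim, note that each variable equals one of the finitely many $S_i/a_i$ and $S_i/b_i$.
\end{proof}

\begin{lemma}\label{l:main}
\begin{enumerate}
\item[(a)] For every rule there is a corridor whose exit rule has $p^{*\pm}_m=p^\pm_m$ for all $m\in M$ and satisfies
\[
G^{*+}_\lambda(m)\ge G^+_\lambda(m),\qquad G^{*-}_{1/\lambda}(m)\ge G^-_{1/\lambda}(m),\qquad m\in M,\ \lambda>1.
\]
\item[(b)] Let $(\tau^*,d^*)$ be the exit rule of a reduced corridor. Suppose that a rule has $G_1^\pm(m)\ge G_1^{*\pm}(m)$ for both signs and all $m\in M$, and that $G^+_\lambda(\ell)\ge G^{*+}_\lambda(\ell)$ for some $\lambda>1$. Then $(\tau,d)=(\tau^*,d^*)$ almost surely.
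\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: every exit rule solves an optimal stopping problem.}
Fix a corridor and let $\ell$ be the first index with $a_\ell=b_\ell$. Fix $\lambda>1$ and a horizon $m_*\in M$ with $m_*\le\ell$. The likelihood ratio of $\P_\lambda$ to $\P_1$ on $\mathcal F_m$ is
\[
\Lambda_m=\varphi_m(S_m),\qquad\varphi_m(s)=\lambda^{-m}e^{(1-1/\lambda)s}.
\]
Under $\P_1$, the ratio $Y_m=\Lambda_{m^+}/\Lambda_m$ has mean one and is independent of $\mathcal F_m$. Put $u_m=\varphi_m(a_m)$ and $v_m=\varphi_m(b_m)$. Then $\tau^*$ is the first exit time of $\Lambda_m$ from $(u_m,v_m)$, and $u_m<\infty$ for $m<m_*$.

Define functions on $[0,\infty)$ by backward recursion. Start from $C_{m_*}\equiv0$ and set
\[
V_m(x)=C_m\big(\med(u_m,x,v_m)\big)+(x-v_m)_+\quad(m\le m_*),\qquad
C_m(x)=\E_1V_{m^+}(xY_m)\quad(m<m_*).
\]
By induction, these functions are finite, nonnegative, nondecreasing and $1$-Lipschitz. Put $\gamma_m=C_m(u_m)$ and, if $v_m<\infty$, put $\mu_m=v_m-C_m(v_m)$. Monotonicity and the Lipschitz property give
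\begin{align}
V_m(x)&\ge C_m(x),&&\text{with equality for }u_m\le x\le v_m,\label{e:v1}\\
V_m(x)&\ge\gamma_m,&&\text{with equality for }x\le u_m,\label{e:v2}\\
V_m(x)&\ge x-\mu_m,&&\text{with equality for }x\ge v_m.\label{e:v3}
\end{align}
By \eqref{e:v1}, the process $V_m(\Lambda_m)$, $m\le m_*$, is a $\P_1$-supermartingale, and it becomes a martingale when stopped at $\tau^*$. Let $e_0$ be its mean at time $\min M$.

Consider any rule with $p_m^+=0$ whenever $v_m=\infty$, and read $\mu_mp_m^+$ as $0$ for such $m$. Apply optional stopping at $\tau\wedge m_*$. On $\{\tau\le m_*\}$ use \eqref{e:v3} if $d=+$ and \eqref{e:v2} if $d=-$. On $\{\tau>m_*\}$ use $V_{m_*}\ge0$. Since $\E_1[\Lambda_\tau;\ \tau\le m_*,\ d=+]=G_\lambda^+(m_*)$, we obtain
\begin{equation}\label{e:dual}
G^+_\lambda(m_*)\le e_0+\sum_{m\le m_*}\big(\mu_mp^+_m-\gamma_mp^-_m\big).
\end{equation}
For the exit rule, every inequality used is an equality, and hence so is \eqref{e:dual}.

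\medskip
\textbf{Step 2: proof of (a).}
Choose the walls in increasing order of $m$. Suppose that the earlier walls match the earlier $p_i^\pm$. The $\P_1$-law of $S_m$ restricted to $\{\tau^*\ge m\}$ is then atomless, with mass $\P_1(\tau\ge m)\ge p_m^++p_m^-$. Choose $a_m\le b_m$ so as to leave mass $p_m^-$ below $a_m$ and mass $p_m^+$ above $b_m$. Take $a_m=b_m$ whenever this exhausts the mass, as it does at $m=r$.

The right side of \eqref{e:dual} is now the same for the two rules. This proves the first inequality in (a) for $m\le\ell$. It extends to larger $m$ because both rules stop by time $\ell$ almost surely.

For the second inequality, repeat Step 1 with $1/\lambda$ in place of $\lambda$. Now $\varphi_m$ is decreasing, so we put $u_m=\varphi_m(b_m)$ and $v_m=\varphi_m(a_m)$ and exchange the two signs. The rest of the argument is unchanged.

\medskip
\textbf{Step 3: proof of (b).}
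Use Step 1 with $m_*=\ell$. All the $v_m$, $m\le\ell$, are finite. Since $G_1^{*+}(\ell)+G_1^{*-}(\ell)=1$, the hypothesis gives $\tau\le\ell$ almost surely and $G_1^\pm(\ell)=G_1^{*\pm}(\ell)$.

Taking expectations in \eqref{e:v2} and \eqref{e:v3} at time $m^+$ gives $C_m(x)\ge\gamma_{m^+}$ and $C_m(x)\ge x-\mu_{m^+}$. Hence $\gamma_m\ge\gamma_{m^+}$ and $\mu_m\le\mu_{m^+}$. By summation by parts, the right side of \eqref{e:dual} equals
\[
G^{*+}_\lambda(\ell)-\sum_{m<\ell}\Big\{(\mu_{m^+}-\mu_m)\big(G_1^+(m)-G_1^{*+}(m)\big)+(\gamma_m-\gamma_{m^+})\big(G_1^-(m)-G_1^{*-}(m)\big)\Big\}.
\]
This is at most $G_\lambda^{*+}(\ell)\le G_\lambda^+(\ell)$. So \eqref{e:dual} is an equality for $(\tau,d)$, and almost surely
\begin{equation}\label{e:slack}
V_\tau(\Lambda_\tau)=\Lambda_\tau-\mu_\tau\ \text{ on }\{d=+\},\qquad V_\tau(\Lambda_\tau)=\gamma_\tau\ \text{ on }\{d=-\}.
\end{equation}

We claim that $x-V_m(x)$ is strictly increasing on $[\varphi_m(0),v_m]$. This is clear for $m=\ell$. Let $m<\ell$ and assume it for $m^+$. For $x\le u_m$ the function $V_m$ is constant. For $x=\varphi_m(s)$ with $a_m\le s<b_m$ we have
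\[
x-V_m(x)=\E_1\big[xY_m-V_{m^+}(xY_m)\big],\qquad xY_m=\varphi_{m^+}(s+S_{m^+}-S_m).
\]
The integrand is nondecreasing in $x$. Since $s<b_m\le b_{m^+}$, the point $xY_m$ lies in $[\varphi_{m^+}(0),v_{m^+})$ with positive probability, and there the increase is strict. This proves the claim. Thus \eqref{e:v3} is strict on $[\varphi_m(0),v_m)$, and \eqref{e:slack} shows that $S_\tau\ge b_\tau$ on $\{d=+\}$.

Next, $C_m$ is strictly increasing for $m<\ell$, because $Y_m$ is unbounded and $V_{m^+}$ has slope one beyond $v_{m^+}$. Since $u_m<v_m$, inequality \eqref{e:v2} is strict for $x>u_m$. By \eqref{e:slack}, $S_\tau\le a_\tau$ on $\{d=-,\ \tau<\ell\}$.

Together these two facts give $\tau\ge\tau^*$ almost surely. But $\P_1(\tau\le m)\ge\P_1(\tau^*\le m)$ for all $m$, so $\tau=\tau^*$ almost surely. Finally, $\{d=+\}\subset\{d^*=+\}$ almost surely, and the two events have the same $\P_1$-probability. Hence $d=d^*$.
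\end{proof}

\subsection{Proofs for Section \ref{sec:corridor}}\label{sec:proofs2}

\begin{proof}[\bf Proof of Proposition \ref{p:env}]
Put $T^{(r)}=S_r/b_r$ and $T^{(m)}=\Pi_m(T^{(m^+)})$. Then $T=\Pi_{<m}(T^{(m)})$ and $T^{(m)}\in J_m$. The interval $J_m$ and the continuous nondecreasing map $\Pi_{<m}$ depend only on $Z_1,\dots,Z_m$. This proves \eqref{e:env}.

Suppose that the corridor is reduced. For $m\ge\ell$, all the terms in \eqref{e:env} equal $T$. Let $m<\ell$. As $Z_{m+1}\to\infty$, we have $T^{(m^+)}\ge S_{m^+}/b_{m^+}\to\infty$, so $T^{(m)}\to S_m/a_m$. As $Z_{m+1},\dots,Z_k\to0$, backward induction from $i=\ell$, using $b_i\le b_{i^+}$, gives $T^{(i)}\to S_m/b_i$ for $m\le i\le\ell$. Hence equality holds in \eqref{e:env}.

To reduce a given corridor, treat the indices $m<r$ in decreasing order. If $a_{m^+}=\infty$, then $T^{(m^+)}=0$, and we replace $a_m$ by $b_m$. Otherwise we use $T^{(m^+)}\ge S_m/b_{m^+}$ and replace $b_m$ by $\med(a_m,b_{m^+},b_m)$. Neither change affects $T^{(m)}$. Afterwards, each $m<r$ satisfies either $a_m=b_m$, or both $a_m<b_m\le b_{m^+}$ and $a_{m^+}<\infty$.

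Let $\ell$ be the first index with $a_\ell=b_\ell$. If $\ell>\min M$, the inequalities at the preceding index give $0<b_\ell<\infty$. If $\ell=\min M$, then $T=S_\ell/b_\ell$, and the same holds unless $T$ is identically $0$ or $\infty$. So the new corridor is reduced.

For a reduced corridor, $T$ lies between the smallest and the largest of the $S_m/b_m$, $m\le\ell$. It is therefore positive and finite. Continuity and equivariance are clear from \eqref{e:corridor}.
\end{proof}

\subsection{Proofs for Section \ref{sec:opt}}\label{sec:proofs3}

\begin{proof}[\bf Proof of Theorem \ref{t:complete}]
We first turn $T$ into a rule. The averaging below is the usual Hunt--Stein device. For equivariant $T$ one can simply take $t=1$.

Fix $N\ge1$. Let the auxiliary element be a pair $(t,w)$ of independent variables, with $\log t$ uniform on $[-N,N]$ and $w$ uniform on $[-e^{2N},e^{2N}]$. Evaluate the envelopes at $(w,tZ)$ and put
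\begin{equation}\label{e:AB}
A_m=\{\uT_m(w,tZ)>t\},\qquad B_m=\{\oT_m(w,tZ)<t\}.
\end{equation}
These events are disjoint, belong to $\mathcal F_m$, and increase with $m$. Let $\tau$ be the first $m\in M$ for which one of them occurs, with $\tau=r$ if there is none. Let $d=+$ if $A_\tau$ occurs, and $d=-$ otherwise. Then
\begin{equation}\label{e:AB2}
\{\tau\le m,\ d=+\}=A_m,\qquad\{\tau\le m,\ d=-\}\supset B_m.
\end{equation}

Let $\P^N$ be the joint law of $(\xi,W,Z)$ in the Pareto model when $\log\xi$ and $\log\sigma$ are independent and uniform on $[-N,N]$ and $[-e^{2N},e^{2N}]$, respectively. Under $\P_\lambda$, the law of $(\lambda t,w,tZ)$ is within
\[
\frac{|\log\lambda|}{2N}+e^{-N}\,\E E_*
\]
of $\P^N$ in total variation. Indeed, the first term accounts for the shift of $\log t$ by $\log\lambda$. The second accounts for the shift of $\log\sigma$ by $\xi E_*\le e^NE_*$. Hence, for each $\lambda>1$, as $N\to\infty$,
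\[
1-G^+_\lambda(m)\le\P^N(\uT_m\le\xi/\lambda)+o(1),\qquad
1-G^-_{1/\lambda}(m)\le\P^N(\oT_m\ge\lambda\xi)+o(1).
\]

By Lemma \ref{l:main}(a), the same bounds hold for the exit rule of a corridor $(a^N,b^N)$ which does not depend on $\lambda$ or $m$. Pass to a subsequence along which all the walls converge in $[0,\infty]$, to a corridor $(a,b)$. Almost surely no $S_m$ equals a limiting wall, so the exit rules converge almost surely. Put $T^*=T_{a,b}$. Lemma \ref{l:exit}, Relation \eqref{e:env} and the homogeneity of $T^*$ yield, for all $\lambda>1$,
\[
\P(\uT^*_m\le\xi/\lambda)\le\liminf_N\P^N(\uT_m\le\xi/\lambda),\qquad
\P(\oT^*_m\ge\lambda\xi)\le\liminf_N\P^N(\oT_m\ge\lambda\xi).
\]
The left sides do not depend on $(\sigma,\xi)$. Applying these bounds at $\lambda'>\lambda$ and letting $\lambda'\downarrow\lambda$, we get, for all $\lambda\ge1$,
\begin{equation}\label{e:tails}
\P(\uT^*_m<\xi/\lambda)\le\liminf_N\P^N(\uT_m<\xi/\lambda),\qquad
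\P(\oT^*_m>\lambda\xi)\le\liminf_N\P^N(\oT_m>\lambda\xi).
\end{equation}
Since $T$ is proper, \eqref{e:tails} with $m=r$ excludes $T^*\equiv0$ and $T^*\equiv\infty$.

Finally, let $L$ be a loss and $y>0$. The set $\{x\ge1:L_m(x)>y\}$ is either empty or of the form $(\lambda,\infty]$ with $\lambda\ge1$. Similarly, $\{x\le1:L_m(x)>y\}$ is either empty or of the form $[0,1/\lambda)$. Integrate \eqref{e:tails} over $y$, sum over $m$, and apply Fatou's lemma. This bounds $R(T^*,L)$ by the lower limit of the $\P^N$-expected loss of $T$, which is at most $R(T,L)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:minimal}]
Represent $T^*$ by a reduced corridor. First let $T\preceq T^*$ be equivariant, and define $A_m$, $B_m$ and $(\tau,d)$ as in \eqref{e:AB} with $t=1$. For $1<\lambda'<\lambda$, an indicator loss gives
\[
\P_\lambda(A_m^c)=\P_1(\uT_m\le1/\lambda)\le\P_1(\uT_m<1/\lambda')\le\P_1(\uT^*_m<1/\lambda').
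\]
Let $\lambda'\uparrow\lambda$ and use Proposition \ref{p:env} and Lemma \ref{l:exit}. Together with the same argument for $B_m$, this gives
\[
\P_\lambda(A_m)\ge G^{*+}_\lambda(m),\qquad\P_{1/\lambda}(B_m)\ge G^{*-}_{1/\lambda}(m),\qquad\lambda>1.
\]
The $\P_\lambda$-probability of a fixed event is continuous in $\lambda$, so these inequalities also hold at $\lambda=1$. By \eqref{e:AB2} and Lemma \ref{l:main}(b), $d=d^*$ almost surely.

It follows that $A_r=\{T^*>1\}$ almost surely. Also $B_r\subset\{d=-\}$ and $\P_1(B_r)\ge\P_1(d^*=-)$, so $B_r=\{T^*<1\}$ almost surely. Since $\uT_r\le T\le\oT_r$, the sets $\{T>1\}$ and $\{T^*>1\}$ differ by a Lebesgue null set. By homogeneity, the same is true at every positive rational threshold. Hence $T=T^*$ almost surely.

Now let $T\preceq T^*$ be arbitrary. Then $T$ is proper, because $T^*$ is. Theorem \ref{t:complete} provides a corridor estimator $T'\preceq T\preceq T^*$. By the first part, $T'=T^*$ almost surely. Both are continuous, so they agree everywhere and have the same envelopes. Thus $T^*\preceq T$.
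\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:hall}]
As in \cite{BKS17}, write $X_i=Q(Y_i)$, where now the $Y_i$ are i.i.d.\ standard Pareto variables. Let $S_m^\circ$ be the sums computed from the Pareto sample $\sigma Y_i^\xi$. Applying \eqref{e:hall} to each of the $k$ terms in \eqref{e:trim} gives
\[
|S_m-S_m^\circ|\le2k\xi B\,Y_{(n-k,n)}^{-\rho},\qquad m\in M.
\]
Put $m_1=\min M\ge(1-\beta)k$. The binomial and gamma Chernoff bounds give
\[
\P\big(Y_{(n-k,n)}<n/(2k)\big)\le e^{-k/4},\qquad\P\big(S^\circ_{m_1}<\xi m_1/2\big)\le e^{-m_1/6}.
\]
Outside these two events, $|S_m/S_m^\circ-1|\le\varepsilon$ for all $m\in M$. By the equality case of \eqref{e:env}, the envelopes of $T^*$ are nondecreasing, homogeneous functions of $(S_m)_{m\in M}$. They therefore lie within the factors $1\pm\varepsilon$ of their Pareto counterparts. It remains to apply Theorem \ref{t:complete} with indicator losses, noting that $\mathcal H$ contains all Pareto laws.
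\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:price}]
Put $h=\sqrt{2\log\log(k/m_0)}$ and fix $\eta>0$. We have $h\to\infty$ and $h^2\le2\log m_0$, so $h^3/\sqrt{m_0}\to0$.

\medskip
\textbf{Upper bound.} Let $u=h+\eta$. Take $a_m=me^{-u/\sqrt m}$ and $b_m=me^{u/\sqrt m}$ for $m<k$, and $a_k=b_k=k$. We may assume $\xi=1$. Since $S_j/j$ is a reverse martingale, Doob's inequality and Chernoff's method give
\begin{equation}\label{e:doob}
\P_1\Big(\max_{j\ge m}|\log(S_j/j)|>y\Big)\le e^{-m(e^y-1-y)}+e^{-m(e^{-y}-1+y)}\le2e^{-m(y^2/2-y^3/6)}.
\end{equation}
Cover $M$ by $O(u^2e^{h^2/2})$ blocks of the form $[x,(1+u^{-2})x)$. If $m$ is the first integer in a block, apply \eqref{e:doob} with $y=u/\sqrt{m(1+u^{-2})}$. Here $my^2\ge u^2-1$ and $my^3=o(1)$. So the probability that $|\log(S_j/j)|>u/\sqrt j$ for some $j$ in the block is $O(e^{-u^2/2})$. The total over all blocks is $O(u^2e^{-\eta h})\to0$.

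With probability tending to one, therefore, $1\in J_m$ for all $m<k$ in $M$. On this event each $\Pi_m(x)$, $m<k$, lies between $x$ and $1$. By \eqref{e:env},
\[
\oT_m\le1\vee\big(e^{u/\sqrt m}S_m/m\big),\qquad\uT_m\ge1\wedge\big(e^{-u/\sqrt m}S_m/m\big),\qquad m\in M.
\]
Since $\sqrt m\log(S_m/m)$ is asymptotically standard normal and $m_0\to\infty$, Relation \eqref{e:psi} holds for large $k$ with $\psi=u+z_\alpha+\eta$.

\medskip
\textbf{Lower bound.} Suppose that \eqref{e:psi} can be achieved with $\psi=h+z_\alpha-2\eta$ for infinitely many $k$. By Theorem \ref{t:complete}, it is then achieved by a corridor estimator. By Proposition \ref{p:env} and Lemma \ref{l:exit}, the exit rule of its reduced corridor, which we write as $(\tau,d)$, satisfies
\begin{equation}\label{e:need}
G^+_{\lambda_m}(m)+G^-_{1/\lambda_m}(m)\ge2(1-\alpha),\qquad\lambda_m=e^{\psi/\sqrt m},\quad m\in M.
\end{equation}
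Let $D=\lceil h^4\rceil$ and $N=\lfloor e^{h^2/2}/\log D\rfloor$, so that $m_0D^N\le k$. Among the points $m_0D^i$, $0\le i\le N$, there are two consecutive ones $m'<m$ with
\[
\P_1(m'<\tau\le m)\le1/N.
\]
Put $p=\P_1(\tau\le m')$.

For $\theta\in\{\lambda_m,1/\lambda_m\}$, let $\widetilde\P_\theta$ be the law under which the spacings are independent exponentials, the first $m'$ with mean $1$ and the rest with mean $\theta$. The Kullback--Leibler divergence of $\P_\theta$ from $\widetilde\P_\theta$ is $m'(\theta-1-\log\theta)=O(\psi^2/D)\to0$. We may thus replace $\P_\theta$ by $\widetilde\P_\theta$ in \eqref{e:need} at a cost of $o(1)$. After this replacement, the contributions of $\{\tau\le m'\}$ to the two terms add up to $p$.

Let $\Lambda$ be the likelihood ratio of $\widetilde\P_\theta$ to $\P_1$ on $\mathcal F_m$. It is independent of $\mathcal F_{m'}$, and
\[
\log\Lambda=(m-m')(\theta-1-\log\theta)+(\theta-1)\sum_{m'<i\le m}(Z_i/\theta-1).
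\]
The first term is $\psi^2/2+o(1)$. Under $\widetilde\P_\theta$, the second term divided by $\psi$ is asymptotically standard normal. Define $\Theta$ by
\[
\log\Theta=\psi^2/2-\psi(z_\alpha-\eta)\le(h-\eta)^2/2.
\]
Then $\widetilde\P_\theta(\Lambda>\Theta)\to\Phi(z_\alpha-\eta)$ and $\Theta/N\to0$. Splitting according to whether $\Lambda>\Theta$, we find
\[
\widetilde\P_\theta(m'<\tau\le m)\le(1-p)\,\widetilde\P_\theta(\Lambda>\Theta)+\Theta/N=(1-p)\Phi(z_\alpha-\eta)+o(1).
\]
Now \eqref{e:need} gives
\[
2(1-\alpha)\le p+2(1-p)\Phi(z_\alpha-\eta)+o(1)\le\max\{1,\,2\Phi(z_\alpha-\eta)\}+o(1).
\]
This is impossible, since $\alpha<1/2$. Hence $|\psi_k-h-z_\alpha|\le2\eta$ for all large $k$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Proofs for Section \ref{sec:choice}}\label{sec:proofs4}

\begin{proof}[\bf Proof of Proposition \ref{p:band}]
Take $\xi=1$, and put
\[
D_j=\sum_{i>k-j}(Z_i-1),\qquad H=\max_{1\le j\le k}\frac{|D_j|}{\sqrt k\,(j/k)^\nu}.
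\]
The H\'ajek--R\'enyi inequality gives
\[
\P(H\ge x)\le\frac1{x^2k}\sum_{j=1}^k(j/k)^{-2\nu}\le\frac1{x^2(1-2\nu)}.
\]
For $m=k-j$ we have
\[
\Big|\frac{kS_m}{S_k}-m\Big|=\frac{|jD_k-kD_j|}{S_k}\le\frac{2kH}{S_k}\,\sqrt k\,(j/k)^\nu.
\]
The variables $2kH/S_k$, indexed by $k$, are tight. So for a suitable $c=c(q,\nu)$, with probability at least $1-q$, we have $a_m\le kS_m/S_k\le b_m$ for all $m$. This says that $\hx_{0,k}\in J_m$ for all $m$. On this event $T=\hx_{0,k}$, and $\Pi_{<m}(x)$ lies between $x$ and $\hx_{0,k}$. By \eqref{e:env}, both envelopes lie in $J_m$, which proves (i). Part (ii) follows from \eqref{e:env} because $\Pi_{<m}$ is $1$-Lipschitz.
\end{proof}

For $\nu=0$ the width can be made explicit. The ratios $S_m/S_k$, $m<k$, are the order statistics of $k-1$ uniform variables, and $|S_m/S_k-m/k|$ is at most their Kolmogorov--Smirnov statistic. That statistic exceeds $x$ with probability at most $2e^{-2(k-1)x^2}$ \cite{Massart}. Hence any constant width $w_j\ge k\sqrt{\log(2/q)/(2k-2)}$ suffices. For $k=500$ and $q=0.05$, this bound is below $30.5$.

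\begin{proof}[\bf Proof of Proposition \ref{p:seq}]
The ratios $\varrho_j=S_{k-j-1}/S_{k-j}\in(0,1)$, together with $S_k$, form a smooth coordinate system on $(0,\infty)^k$. Test $j$ depends only on $\varrho_j$. Work in the open set where all the tests other than test $1$ accept, and let $\varrho_1$ cross an endpoint of its acceptance interval. There $T^{\rm seq}$ switches from $\hx_{0,k}$ to $\hx_{2,k}$ (or to $\hx_{1,k}$, under the other convention). Along this boundary, the ratio of the two values is a constant multiple of $\varrho_0$, which ranges over an interval. So $T^{\rm seq}$ has different one-sided limits at some boundary point, and it is not almost surely equal to a continuous function. Since it is equivariant and proper, Theorems \ref{t:complete} and \ref{t:minimal} show that it is inadmissible.

The tests with $j\ge k_0$ involve only clean spacings. They are independent and have levels $q_j$, since the variables $\varrho_j^{\,k-j-1}$ are i.i.d.\ uniform \cite{BKS17}. Thus they all accept with probability at least $1-q$. On this event, choose the corrupted spacings so that $\varrho_j^{\,k-j-1}$ is just above $q_j/2$ for each $j<k_0$. By \eqref{e:accept}, no test rejects, and $T^{\rm seq}=S_k/k$. Consequently,
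\[
\oT^{\,\rm seq}_{k-k_0}\ge\frac{S_{k-k_0}}k\prod_{j<k_0}(2/q_j)^{1/(k-j-1)},
\]
which implies \eqref{e:mask}.

Finally, $q_j\le-\log(1-q_j)$, so $\sum_jq_j\le\bar q$. Jensen's inequality then gives the first bound on $\Delta$. For exponential weights we have $q_j\le\bar q\,\kappa^{-j}$, which gives the second.
\end{proof}

\end{document}
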